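# Dimension-Free Duality for Convex Infinite Programs in $L^1$ and in Preduals of von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

We study duality for infinite convex systems over an arbitrary convex set $C$, without compactness assumptions.

We first consider equi-Lipschitz integral constraints on $L^1$ which, up to constants, stay uniformly close to their recession functions. On an atomless measure space, we compute from the recession functions the exact worst minimax gap over convex subsets of a ball. If these functions span a space of fixed finite dimension, the gap vanishes, and $k$ multipliers reduce it to $O(k^{-1/2})$ independently of the ambient dimension and of the number of constraints.

For the nuclear norm, and in every predual of a von Neumann algebra, we prove a Helly theorem. Let $k>8$. If every $k$ balls of a family meet in $C$, then all of them meet in $C$ once their radii are divided by $1-\sqrt{8/k}$ and increased by any $\varepsilon>0$. The order $k^{-1/2}$ is optimal in both settings. Under a uniform Slater condition, these results bound the Lagrangian gap for arbitrary convex objectives. Finally, for two classes of data whose recession functions are multiples of the norm, minsup duality holds for all feasible programs if and only if $C$ is proximinal.

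*Keywords:* Convex infinite programming, duality gap, recession function, Helly theorem, nuclear norm, minsup duality

*Mathematics Subject Classification:* 90C25, 90C34, 90C48, 49N15, 52A35, 46L52

## 1. Introduction

Let $X$ be a real Banach space and $T$ a non-empty index set. We are concerned with the program

$$\begin{array}{lll}(P)&\text{Minimize}&f(x)\\&\text{subject to}&f_t(x)\le0,\ t\in T,\\&&x\in C.\end{array}$$

The set $C\subset X$ is convex, $f$ is proper and convex, and the $f_t$ are finite and convex. Neither closedness of $C$ nor lower semicontinuity of $f$ is required. We always suppose that $\inf(P)<+\infty$. The Lagrangian dual is

$$\begin{array}{lll}(D)&\text{Maximize}&\inf_{x\in C}\big(f(x)+\sum_{t\in T}\lambda_tf_t(x)\big)\\&\text{subject to}&\lambda\in\mathbb R_+^{(T)},\end{array}$$

where $\mathbb R_+^{(T)}$ consists of the finitely supported non-negative families. We write $(D_k)$ for the restriction of $(D)$ to families with at most $k$ non-zero terms, and $(D_\infty)=(D)$.

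In $\mathbb R^n$ the theory rests on two principles. First, the duality gap is controlled by the recession functions of the data ([19], [12]). Second, by Helly's theorem, the number of multipliers needed is controlled by $n$ (see [4]).

Goberna, López and Volle [14] carried the first principle to locally convex spaces. They obtained *minsup duality*, $\min(P)=\sup(D)$, from a recession condition together with weak inf-local-compactness of some Lagrangian. In a non-reflexive space this compactness fails whenever $C=X$ and the data are continuous. It therefore excludes basic problems of linear growth, such as robust approximation in $L^1$ or in the trace class. Correa, Hantoute and López [10] treat non-reflexive spaces under Slater and continuity conditions, but they close the gap with a biconjugate relaxation containing an additional limiting constraint.

The second principle has dimension-free approximate versions in Hilbert spaces [1] and in uniformly convex spaces [16]. For general norms it has none, even when all the constraints are balls [6].

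We show that both principles survive in $L^1$ with the dual $(D)$ unchanged, and that the second also survives for nuclear norm balls. We work with systems of inequalities and pass to programs through the *uniform Slater condition*

$$\exists\,x_0\in C\cap\operatorname{dom}f,\ \exists\,\sigma>0:\quad f_t(x_0)\le-\sigma\quad\forall t\in T.\tag{1}$$

Given a finite, possibly empty, set $S_0\subset T$, put

$$C_0:=\{x\in C: f(x)\le f(x_0),\ f_t(x)\le0\ \ \forall t\in S_0\}.\tag{2}$$

**Proposition 1.1.** *Assume (1) and $\inf(P)\in\mathbb R$. Let $k\in\mathbb N\cup\{\infty\}$ and $\eta\ge0$. Suppose that $\inf_A\sup_tf_t\le\eta$ for every convex set $A\subset C_0$ that contains a solution of each finite subsystem of at most $k$ constraints. Then*

$$\inf(P)-\sup(D_{k+|S_0|})\le\frac\eta\sigma\big(f(x_0)-\inf(P)\big).$$

**Proof.** If the left-hand side is positive, take $d$ with $\sup(D_{k+|S_0|})<d<\inf(P)$. By (1), finite subprograms have no duality gap. Hence those with at most $k+|S_0|$ constraints have value less than $d$, and the hypothesis applies to $A=C_0\cap[f\le d]$.

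For $\eta'>\eta$, choose $y\in A$ with $\sup_tf_t(y)\le\eta'$. The point $(\sigma y+\eta'x_0)/(\sigma+\eta')$ is feasible, so $(\sigma+\eta')\inf(P)\le\sigma d+\eta'f(x_0)$. Let $\eta'\downarrow\eta$ and $d\downarrow\sup(D_{k+|S_0|})$. □

Our results concern two kinds of constraints.

*Integral constraints.* Let the $f_t$ be integral functionals on $L^1(\mu;H)$, where $H$ is a separable Hilbert space. Let $L$ bound their Lipschitz constants, and let $K$ bound their deviations from their recession functions, in the sense of Section 2. Over any convex subset of the ball of radius $R$, the minimax gap left by $k$ multipliers is at most

$$R(\gamma+3\beta_k)+\frac{2LR+4\sqrt{LKR}}{\sqrt k},$$

where $\gamma$ and $\beta_k$ depend only on the recession functions (Theorem 4.2). Both vanish when the recession functions coincide. If $\mu$ is atomless, the worst gap with unrestricted finite support equals $R\gamma$ (Theorem 3.4). In that case, the worst gap with $k$ multipliers tends to zero exactly when $\gamma=0$ and $\beta_k\to0$ (Theorem 4.4).

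*Nuclear norm constraints.* In the predual of any von Neumann algebra, solvability in $C$ of every $k>8$ ball constraints implies approximate solvability of all of them, with the radii divided by $1-\sqrt{8/k}$ (Theorem 5.4). In particular, for matrices of any size, subsets of $\lceil8/\varepsilon^2\rceil$ points determine the nuclear norm Chebyshev radius of a bounded set, relative to any convex set, within relative error $\varepsilon$.

The closest quantitative result known to us is due to Carmel, Guo, Jiang and Krauthgamer [9]. They obtained dimension-independent subsets that approximately preserve the value of the unconstrained 1-center problem in $\ell_1^n$. On the qualitative side, absence of a minimax gap for bounded families of balls in commutative $L^1$ also follows from the stability of $L^1$ [17] and the iterated-limit minimax theory of Simons [21]. We sample the multipliers as in Maurey's empirical method [18]. The usual form of that method needs non-trivial type, which the present spaces lack. Lemmas 4.1 and 5.2 take its place and are the main new tools.

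Section 2 fixes the notation. Sections 3 and 4 treat integral constraints, first with arbitrary finite support and then with $k$ multipliers. Section 5 deals with the nuclear norm, and Section 6 with primal attainment in the absence of a Slater condition.

## 2. Notation and preliminary tools

We denote by $B_X$ the closed unit ball of $X$. For a non-empty convex set $C$, a right-hand side $r\in\mathbb R^T$ and $k\in\mathbb N\cup\{\infty\}$, define

$$v(C,r):=\inf_C\sup_{t\in T}(f_t-r_t),\qquad v_k(C,r):=\sup_S\inf_C\max_{t\in S}(f_t-r_t),$$

where $S$ runs over the non-empty finite subsets of $T$ with $|S|\le k$. By the convex theorem of the alternative [13],

$$\inf_C\max_{t\in S}(f_t-r_t)=\max_\lambda\inf_C\sum_{t\in S}\lambda_t(f_t-r_t),\tag{3}$$

the maximum being over the probability vectors on $S$. Thus $v_k$ is the dual value with $k$ multipliers. For $R>0$, the *worst gap* $G_k(R)$ is the least constant such that

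$$v(C,r)\le v_k(C,r)+G_k(R)$$

for every non-empty convex $C\subset RB_X$ and every $r\in\mathbb R^T$.

Given a probability vector $\lambda$ with finite support $S$, let $\tau=(\tau_1,\dots,\tau_k)$ have independent coordinates with law $\lambda$. For any family $(a_t)_{t\in S}$ of numbers, vectors or functions, we write

$$\bar a:=\sum_{t\in S}\lambda_ta_t,\qquad\hat a:=\frac1k\sum_{j=1}^ka_{\tau_j}.$$

Every expectation $\mathbb E$ with respect to $\tau$ is a finite convex combination.

In the rest of this section and in Sections 3 and 4, $(\Omega,\Sigma,\mu)$ is $\sigma$-finite, $(H,|\cdot|)$ is a separable real Hilbert space, and $X=L^1(\mu;H)$. Consider functionals

$$g(x)=\int\varphi(\omega,x(\omega))\,d\mu,$$

where $\varphi$ is measurable in $\omega$, $\varphi(\cdot,0)$ is integrable, and the functions $\varphi(\omega,\cdot)$ are convex with a common Lipschitz constant $L(g)$. Put

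$$\varphi^\infty(\omega,u):=\lim_{s\to\infty}\frac{\varphi(\omega,su)}s,\qquad\kappa(\omega):=\sup_{u\in H}\big(\varphi(\omega,0)+\varphi^\infty(\omega,u)-\varphi(\omega,u)\big).$$

We say that $g\in\mathcal I$ if $K(g):=\int\kappa\,d\mu<\infty$.

For example, let $a\in X$ and let $N(\omega,\cdot)$ be sublinear and $L$-Lipschitz. Then $g(x)=\int N(\omega,x-a)\,d\mu$ belongs to $\mathcal I$, with $K(g)\le2L\|a\|$. The area-type functional $\int(w^2+|x-a|^2)^{1/2}d\mu$, with $w\in L^1(\mu)$, also belongs to $\mathcal I$. In both cases the recession function does not depend on $a$.

The recession function of $g\in\mathcal I$ is $g_\infty(x)=\int\varphi^\infty(\omega,x(\omega))\,d\mu$. It is sublinear and $L(g)$-Lipschitz. Moreover,

$$g(x+h)\le g(x)+g_\infty(h)\quad\text{for all }x,h,\tag{4}$$

$$g(x+h)\ge g(x)+g_\infty(h)-\int_A\kappa\,d\mu\quad\text{if }x=0\text{ on }A\text{ and }h=0\text{ off }A.\tag{5}$$

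For $f_t\in\mathcal I$, with corresponding $\varphi_t$ and $\kappa_t$, we set

$$\rho_t:=(f_t)_\infty,\qquad L:=\sup_tL(f_t),\qquad K:=\sup_tK(f_t).$$

When $L<\infty$, define

$$\gamma:=\sup\Big(\lim_n\lim_m\rho_{t_m}(h_n)-\lim_m\lim_n\rho_{t_m}(h_n)\Big),\qquad\beta_k:=\sup_\lambda\ \mathbb E\sup_{B_X}|\hat\rho-\bar\rho|.$$

The first supremum is over the sequences $(t_m)\subset T$ and $(h_n)\subset B_X$ for which the limits exist. The second is over the finitely supported probability vectors. Clearly $\gamma\ge0$. By Grothendieck's criterion [15], $\gamma=0$ if $\{\rho_t\}$ is relatively weakly compact in $\ell^\infty(B_X)$.

**Lemma 2.1.** *If $L<\infty$ and the $\rho_t$ span a space of finite dimension $m$, then $\gamma=0$ and $\beta_k\le L\sqrt{m/k}$.*

**Proof.** Every sequence $(\rho_{t_j})$ has a subsequence converging uniformly on $B_X$, so $\gamma=0$. By John's theorem, the span carries a Euclidean norm with $\|\cdot\|_\infty\le\|\cdot\|_2\le\sqrt m\,\|\cdot\|_\infty$. Independence gives $\mathbb E\|\hat\rho-\bar\rho\|_2^2\le mL^2/k$. □

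## 3. The duality gap under integral constraints

Throughout this section $f_t\in\mathcal I$ for all $t$. The first lemma transfers finite solvability from a system to its recession system. The truncation comes from the biting lemma [7], and the role of recession functions on the concentrating part goes back to [20].

**Lemma 3.1.** *Let $C\subset RB_X$ and $v_\infty(C,r)\le0$. There exist $a\in X$ and $s\in\mathbb R^T$ such that:*

(i) *$f_t(a)+s_t\le r_t$ for all $t\in T$;*

(ii) *for every finite $S\subset T$ and $\varepsilon>0$, some $y\in C$ satisfies $\|y-a\|\le R+\varepsilon$ and $\rho_t(y-a)\le s_t+\varepsilon$ for $t\in S$.*

**Proof.** For $i=(S,n)$, with $S$ finite and $n\in\mathbb N$, choose $x_i\in C$ such that $f_t(x_i)\le r_t+1/n$ for $t\in S$. Let $\mathcal U$ be an ultrafilter refining the order filter of these pairs. Then $\lim_{\mathcal U}f_t(x_i)\le r_t$ for all $t$.

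Fix a strictly positive $w\in L^1(\mu)$. For $N\in\mathbb N$ put

$$A_i^N:=[\,|x_i|>Nw\,],\qquad h_i^N:=x_i1_{A_i^N},\qquad u_i^N:=x_i-h_i^N.$$

The set $\{u:|u|\le Nw\}$ is weakly compact, being the image under $z\mapsto\sqrt w\,z$ of a closed bounded convex subset of $L^2(\mu;H)$. We may therefore define

$$a_N:=\text{weak-}\lim_{\mathcal U}u_i^N,\qquad m_N:=\lim_{\mathcal U}\|u_i^N\|,\qquad s_t^N:=\lim_{\mathcal U}\rho_t(h_i^N).$$

For $N'\ge N$,

$$\|u_i^{N'}-u_i^N\|=\|h_i^{N'}-h_i^N\|=\|u_i^{N'}\|-\|u_i^N\|.$$

As $(m_N)$ is non-decreasing and bounded, $(a_N)$ converges in norm to some $a$, and each $(s_t^N)_N$ converges to some $s_t$.

Since $\int_{A_i^N}w\,d\mu\le R/N$, absolute continuity gives $e_t^N:=\sup_i\int_{A_i^N}\kappa_t\,d\mu\to0$. By (5) and weak lower semicontinuity,

$$r_t\ge f_t(a_N)+s_t^N-e_t^N.$$

Letting $N\to\infty$ proves (i).

Given $S$ and $\delta>0$, take $N$ with $\|a_N-a\|<\delta$ and $s_t^N<s_t+\delta$ for $t\in S$. The set $J$ of indices $i$ such that $\rho_t(h_i^N)<s_t+\delta$ for all $t\in S$ belongs to $\mathcal U$. By Mazur's theorem, some convex combination indexed by $J$ satisfies $\|\sum p_iu_i^N-a\|<\delta$.

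Put $y=\sum p_ix_i$ and $h=\sum p_ih_i^N$. Then $\|y-a-h\|<\delta$, $\|h\|\le R$, and $\rho_t(h)\le s_t+\delta$ for $t\in S$. A sufficiently small $\delta$ gives (ii). □

The next lemma is a quantitative form of the iterated-limit principle in [21].

**Lemma 3.2.** *Let $L<\infty$, let $A\subset RB_X$ be non-empty and convex, and let $s\in\mathbb R^T$. If $\inf_A\max_{t\in S}(\rho_t-s_t)\le0$ for every finite $S$, then $\inf_A\sup_t(\rho_t-s_t)\le R\gamma$.*

**Proof.** By homogeneity we take $R=1$. Put $g_t=\rho_t-s_t$ and suppose that $\inf_A\sup_tg_t>\delta>0$. We must show that $\gamma\ge\delta$. The hypothesis gives $s_t\ge-L$, and indices with $s_t>L$ can be discarded. Thus $|g_t|\le2L$ on $A$.

Start with any $h_1\in A$. Given $h_1,\dots,h_n\in A$, every probability vector $p$ satisfies

$$\sup_t\sum_ip_ig_t(h_i)\ge\sup_tg_t\Big(\sum_ip_ih_i\Big)>\delta.$$

Separation in $\mathbb R^n$ yields a finitely supported probability $\lambda^n$ with $\sum_t\lambda_t^ng_t(h_i)\ge\delta$ for $i\le n$. Choose $h_{n+1}\in A$ such that $g_t(h_{n+1})\le1/n$ on the supports of $\lambda^1,\dots,\lambda^n$.

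Let $\nu_n$ be the image of $\lambda^n$ under $t\mapsto(g_t(h_i))_i$ in the compact metrizable space $[-2L,2L]^{\mathbb N}$. Let $\nu$ be a weak cluster point of $(\nu_n)$. Then $\int z_i\,d\nu\ge\delta$ for all $i$. By Fatou's lemma, some $z\in\operatorname{supp}\nu$ has $\limsup_iz_i\ge\delta$.

This point lies in the closure of $\bigcup_n\operatorname{supp}\nu_n$. Hence there are $t_m\in\bigcup_n\operatorname{supp}\lambda^n$ with $g_{t_m}(h_i)\to z_i$ for every $i$. By construction, $\limsup_ig_{t_m}(h_i)\le0$ for every $m$. Pass to subsequences along which $(z_i)$ tends to its upper limit, $(s_{t_m})$ converges, and both iterated limits exist. The constants $s_{t_m}$ cancel in the difference of these limits, so $\gamma\ge\delta$. □

For the lower bounds we concentrate given functions on almost disjoint sets.

**Lemma 3.3.** *Let $\mu$ be atomless and $L,K<\infty$. Let $\Phi,\Psi:X\to\mathbb R$ be $L$-Lipschitz and additive on disjointly supported functions, with $\Psi$ positively homogeneous and $\Psi-K\le\Phi\le\Psi$. Let $(h_n)\subset B_X$ be a finite or infinite sequence, let $S_n\subset T$ be finite, and let $R,\varepsilon>0$. Then there are $x_n\in RB_X$ such that*

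$$f_t(x_n)\le f_t(0)+R\rho_t(h_n)\quad(t\in S_n),\qquad\Phi\ge R\inf_n\Psi(h_n)-\varepsilon\quad\text{on }\operatorname{co}\{x_n\}.$$

**Proof.** Put $\nu(A):=\sup\{\Psi(x)-\Phi(x):x=0\text{ off }A\}\ge0$. By additivity, the sum of $\nu$ over any finite partition is at most $K$. Choose $\delta>0$ with $(K+2LR)\delta\le\varepsilon$, and positive integers $N_n$ with $\sum1/N_n\le\delta$.

Suppose that $x_i$ is defined for $i<n$. The set functions sending $A$ to

$$\rho_t(h_n1_A)\ \ (t\in S_n),\qquad\Psi(h_n1_A),\qquad\|h_n1_A\|,\qquad\|x_i1_A\|\ \ (i<n)$$

are additive and dominated by integrals of $L^1$ functions. They are therefore finite atomless signed measures. Lyapunov's convexity theorem partitions $\Omega$ into $N_n$ sets that divide each of these measures equally. One of the sets, say $A_n$, has $\nu(A_n)\le K/N_n$.

Let $x_n:=RN_nh_n1_{A_n}$. Then $\|x_n\|\le R$, $\Psi(x_n)=R\Psi(h_n)$, and $\rho_t(x_n)=R\rho_t(h_n)$ for $t\in S_n$. The first assertion follows from (4).

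Let $x_n'$ be obtained by setting $x_n$ equal to zero on $\bigcup_{l>n}A_l$. These functions have disjoint supports, and $\|x_n-x_n'\|\le R\delta$. For a finite convex combination,

$$\Phi\Big(\sum p_nx_n\Big)\ge\sum\Phi(p_nx_n')-LR\delta\ge\sum p_n\Psi(x_n')-(K+LR)\delta\ge R\inf_n\Psi(h_n)-\varepsilon.\qquad\square$$

**Theorem 3.4.** *Let $f_t\in\mathcal I$ and $L<\infty$. Then $G_\infty(R)\le R\gamma$. If, in addition, $\mu$ is atomless and $K<\infty$, then*

$$G_\infty(R)=R\gamma.$$

**Proof.** Let $C\subset RB_X$. As $v_\infty(C,r)>-\infty$ and the value $+\infty$ requires no proof, we may shift $r$ so that $v_\infty(C,r)=0$. Take $a$ and $s$ from Lemma 3.1. For $\varepsilon>0$, Lemma 3.2 applies to $A=(C-a)\cap(R+\varepsilon)B_X$. By (4),

$$f_t(a+h)-r_t\le\rho_t(h)-s_t.$$

Thus $v(C,r)\le(R+\varepsilon)\gamma$, which proves the upper bound.

For the lower bound, take sequences as in the definition of $\gamma$ with

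$$p:=\lim_n\lim_m\rho_{t_m}(h_n)>q:=\lim_mq_m,\qquad q_m:=\lim_n\rho_{t_m}(h_n).$$

No index occurs infinitely often in $(t_m)$, so we may suppose that the $t_m$ are distinct. Let $\Phi$ and $\Psi$ be the pointwise limits of $f_{t_m}-f_{t_m}(0)$ and $\rho_{t_m}$ along a free ultrafilter on $\mathbb N$. After discarding finitely many $h_n$, we have $\inf_n\Psi(h_n)\ge p-\varepsilon$.

Apply Lemma 3.3 with $S_n=\{t_1,\dots,t_n\}$ and put $C=\operatorname{co}\{x_n\}$. Let $r_{t_m}=f_{t_m}(0)+Rq_m$, and let $r_t=f_t(0)+LR$ for all other $t$. Then $\limsup_n(f_t(x_n)-r_t)\le0$ for each $t$, so $v_\infty(C,r)\le0$. On the other hand, every $x\in C$ satisfies

$$\sup_t\,(f_t(x)-r_t)\ge\Phi(x)-Rq\ge R(p-q)-(R+1)\varepsilon.$$

Hence $G_\infty(R)\ge R(p-q)$. □

Proposition 1.1 now gives the following result, the case $\inf(P)=-\infty$ being trivial.

**Corollary 3.5.** *Let $f_t\in\mathcal I$, $L<\infty$ and $\gamma=0$. If (1) holds and the set $C_0$ in (2) is bounded for some finite $S_0$, then $\inf(P)=\sup(D)$.*

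The boundedness assumption holds if some Lagrangian has bounded sublevel sets on $C$. In [14, Theorem 3.3] these sets are required to be weakly compact, but no Slater condition is needed.

**Remark 3.6.** The assumption $K(f_t)<\infty$ cannot be omitted. In $L^1[0,1]$, let $C$ be the set of probability densities and

$$f_m(x)=\int_{1/m}^1|x|\,d\omega+\int_0^{1/m}\big(|x(\omega)|-1/\omega\big)_+\,d\omega,\qquad m\in\mathbb N.$$

All the recession functions equal the norm, and $v(C,0)=1$. A density supported in $(0,1/m]$ and dominated by $1/\omega$ annihilates $f_1,\dots,f_m$. Thus $v_\infty(C,0)=0$.

Nor can (1) be omitted from Corollary 3.5. Take disjointly supported $y_n\ge0$ with $\|y_0\|=1$ and $\|y_n\|=1+1/n$ for $n\ge1$. Minimize $\int_{[y_0>0]}x\,d\omega$ over $\operatorname{co}\{y_n\}$ subject to $\|x\|\le1$. The primal value is $1$ and the dual value is $0$.

## 4. Duality with $k$ multipliers under integral constraints

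The following lemma is a Jensen inequality for a random point that may depend arbitrarily on the sampled functions. Its error term involves only first moments, which allows it to be integrated over $\Omega$.

**Lemma 4.1.** *Let $\lambda$ be a probability vector with finite support $S$. For $t\in S$, let $\varphi_t:H\to\mathbb R$ be convex and $L$-Lipschitz, with $\varphi_t(0)=0$. Let $\pi_t$ be its recession function, and suppose that $\pi_t-\varphi_t\le\kappa_t<\infty$ and*

$$\mathbb E\sup_{|u|\le1}|\hat\pi(u)-\bar\pi(u)|\le\beta.$$

*Then, for every $U:S^k\to H$ and $\theta>0$,*

$$\bar\varphi(\mathbb EU)\le\mathbb E\big[\hat\varphi(U)+\bar\pi(U)-\hat\pi(U)\big]+2\Big(\frac L{\sqrt k}+\beta+\theta\Big)\mathbb E|U|+\frac{2L\bar\kappa}{k\theta}.\tag{6}$$

**Proof.** Choose $g_t\in\partial\varphi_t(\mathbb EU)$ and put $c_t=\langle g_t,\mathbb EU\rangle-\varphi_t(\mathbb EU)$. Then $\varphi_t\ge\langle g_t,\cdot\rangle-c_t$ and $c_t\ge0$. Since $|g_t|\le L$, independence gives $\mathbb E|\hat g-\bar g|\le L/\sqrt k$. Define

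$$Y(u):=\langle\bar g,u\rangle-\bar c-\bar\pi(u)+\hat\pi(u)-\hat\varphi(u),\qquad Z_s:=\sup_{|u|\le s}Y(u).$$

We have $Y(u)\le\hat c-\bar c+\langle\bar g-\hat g,u\rangle+\hat\pi(u)-\bar\pi(u)$. Consequently,

$$\mathbb EZ_s\le\alpha s,\qquad\alpha:=L/\sqrt k+\beta.$$

On the ball of radius $s$,

$$0\le\pi_t-\varphi_t\le m_t(s):=\min(2Ls,\kappa_t).$$

Let $Z_s^{(j)}$ be defined as $Z_s$, with the $j$-th summand of $\hat\pi-\hat\varphi$ deleted. It does not depend on $\tau_j$, and $0\le Z_s-Z_s^{(j)}\le m_{\tau_j}(s)/k$. The Efron–Stein inequality [5, Theorem 3.1] gives

$$\operatorname{Var}Z_s\le\sum_{j=1}^k\mathbb E\big(Z_s-Z_s^{(j)}\big)^2\le\frac1k\sum_t\lambda_tm_t(s)^2.$$

Put $W:=\sum_{l\in\mathbb Z}\big(Z_{2^l}-(\alpha+\theta)2^l\big)_+$. Since $(z-a)_+\le z^2/(4a)$ for $a>0$,

$$\mathbb EW\le\sum_l\frac{\operatorname{Var}Z_{2^l}}{4\theta\,2^l}\le\frac1{4k\theta}\sum_t\lambda_t\sum_l\frac{m_t(2^l)^2}{2^l}\le\frac{2L\bar\kappa}{k\theta}.$$

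For the last step, split the inner sum according to whether $2^{l+1}L\le\kappa_t$. Each part is a geometric series with sum at most $4L\kappa_t$.

For $u\ne0$, choose $l$ with $|u|\le2^l<2|u|$. This gives

$$Y(u)\le W+2(\alpha+\theta)|u|.$$

The same bound holds at $u=0$, because $\bar c\ge0$. Substitute $u=U$, take expectations, and use $\langle\bar g,\mathbb EU\rangle-\bar c=\bar\varphi(\mathbb EU)$. □

**Theorem 4.2.** *Let $f_t\in\mathcal I$ and $L,K<\infty$. For every $k\in\mathbb N$,*

$$G_k(R)\le R(\gamma+3\beta_k)+\frac{2LR+4\sqrt{LKR}}{\sqrt k}.$$

**Proof.** Let $C\subset RB_X$, let $d>v_k(C,r)$ be real, and let $\lambda$ be a probability vector with finite support $S$. For each $\tau\in S^k$, choose $x_\tau\in C$ with $f_{\tau_j}(x_\tau)-r_{\tau_j}\le d$ for all $j$. Put $y:=\mathbb Ex_\tau\in C$.

Test $\hat\rho-\bar\rho$ on the functions $u1_A/\mu(A)$, where $0<\mu(A)<\infty$ and $u$ belongs to a countable dense subset of $B_H$. For almost every $\omega$ and all $\tau$, this yields

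$$\sup_{|u|\le1}\big|\hat\varphi^\infty(\omega,u)-\bar\varphi^\infty(\omega,u)\big|\le\sup_{B_X}|\hat\rho-\bar\rho|.$$

Lemma 4.1 therefore applies to $\varphi_t(\omega,\cdot)-\varphi_t(\omega,0)$, with $\beta=\beta_k$ and $U(\tau)=x_\tau(\omega)$. Integrate (6) over $\Omega$. We have $\mathbb E\hat f(0)=\bar f(0)$, $\mathbb E\hat r=\bar r$, and $\mathbb E[(\bar\rho-\hat\rho)(x_\tau)]\le R\beta_k$. Hence

$$\sum_t\lambda_t(f_t(y)-r_t)\le d+3R\beta_k+\frac{2LR}{\sqrt k}+2R\theta+\frac{2LK}{k\theta}.$$

The infimum over $\theta$ of the last two terms is $4\sqrt{LKR/k}$. Taking the supremum over $\lambda$ and using (3), we obtain

$$v_\infty(C,r)\le v_k(C,r)+3R\beta_k+\frac{2LR+4\sqrt{LKR}}{\sqrt k}.$$

Theorem 3.4 completes the proof. □

Together with Lemma 2.1 and Proposition 1.1, this yields a bound for programs.

**Corollary 4.3.** *Let $f_t\in\mathcal I$ and $L,K<\infty$, and suppose that the $\rho_t$ span a space of finite dimension $m$. Assume (1), $\inf(P)\in\mathbb R$, and $C_0\subset RB_X$. Then*

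$$\inf(P)-\sup(D_{k+|S_0|})\le\frac{(2+3\sqrt m)LR+4\sqrt{LKR}}{\sigma\sqrt k}\,\big(f(x_0)-\inf(P)\big).$$

On an atomless space, the recession functions decide exactly when a uniform reduction is possible.

**Theorem 4.4.** *Let $\mu$ be atomless, $f_t\in\mathcal I$, $L,K<\infty$ and $R>0$. The following statements are equivalent:*

(i) *$G_k(R)\to0$ as $k\to\infty$.*

(ii) *$\gamma=0$ and $\beta_k\to0$.*

**Proof.** Theorem 4.2 gives (ii) $\Rightarrow$ (i). Since $G_k(R)\ge G_\infty(R)=R\gamma$, statement (i) forces $\gamma=0$.

Suppose that $\beta_k\not\to0$. By [2], a uniformly bounded function class with finite fat-shattering dimension at every scale obeys the law of large numbers uniformly over the class and over the underlying distributions. Apply this to the functions $t\mapsto\rho_t(h)$, $h\in B_X$. We obtain $\delta>0$ with the following property. For every $n$ there are distinct $t_1,\dots,t_n$, reals $q_1,\dots,q_n$, and points $h_I\in B_X$ indexed by $I\subset\{1,\dots,n\}$, such that

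$$\rho_{t_i}(h_I)\le q_i\quad(i\in I),\qquad\rho_{t_i}(h_I)\ge q_i+\delta\quad(i\notin I).$$

Fix $k<n$. Apply Lemma 3.3 to the $h_I$ with $|I|=k$, with all the finite index sets equal to $\{t_1,\dots,t_n\}$, and with

$$\Phi=\frac1n\sum_i\big(f_{t_i}-f_{t_i}(0)\big),\qquad\Psi=\frac1n\sum_i\rho_{t_i}.$$

Let $C$ be the convex hull of the resulting points. Put $r_{t_i}=f_{t_i}(0)+Rq_i$, and $r_t=f_t(0)+LR$ otherwise. Then $v_k(C,r)\le0$, whereas $v(C,r)\ge R\delta(1-k/n)-\varepsilon$. Thus $G_k(R)\ge R\delta$ for every $k$, and (i) fails. □

**Remark 4.5.** The order $k^{-1/2}$ is optimal even when $\gamma=\beta_k=0$. Let $(e_t)_{t\in\mathbb N}$ be the Rademacher functions in $X=L^1[0,1]$, and let $f_t(x)=\|x-e_t\|$. Here $L=1$ and $K=2$. Since $f_t(x)\ge1-\int xe_t\to1$, we have $\sup_tf_t\ge1$ everywhere.

If $|S|=k$ and $x=\operatorname{sign}\sum_{t\in S}e_t$, symmetry and the fourth-moment bound give

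$$f_t(x)=1-\frac1k\Big\|\sum_{s\in S}e_s\Big\|\le1-\frac1{\sqrt{3k}},\qquad t\in S.$$

Hence $G_k(1)\ge1/\sqrt{3k}$.

## 5. Duality with $k$ multipliers under nuclear norm constraints

In this section $X$ is the predual of a von Neumann algebra $\mathcal M$, regarded as a real space. Since $C$ is arbitrary, real subspaces of $X$ are covered as well. Examples are the real or complex rectangular matrices with the nuclear norm, the trace class, and $L^1(\mu)$.

A *mean distance* is a function

$$d(x)=\sum_ip_i\|x-a_i\|,$$

where the sum is finite, $a_i\in X$, and $p$ is a probability vector. The constraints $d(x)\le r$ include all balls.

The pointwise argument of Section 4 is no longer available. We shall instead modify the sampled subgradients so that they remain contractions and their average becomes deterministic. Restoring one operator inequality by conjugation is a familiar device in quantum information theory [11]. Here two inequalities must be restored by the same conjugation.

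**Lemma 5.1.** *Let $b\in\mathcal M$ be self-adjoint with $\|b\|<1$. There is a positive linear map $\Xi:\mathcal M\to\mathcal M$ such that $\Xi(1-b^2)\le1$ and, for every $\Gamma\ge0$, the element $M=(1+\Xi(\Gamma))^{-1}$ satisfies*

$$M(1+b+\Gamma)M\le1+b,\qquad M(1-b+\Gamma)M\le1-b.$$

**Proof.** Put $\Lambda_\pm(Z)=(1\pm b)Z+Z(1\pm b)$. These two maps commute, and they have the positive inverses

$$\Lambda_\pm^{-1}(Z)=\int_0^\infty e^{-s(1\pm b)}Ze^{-s(1\pm b)}\,ds.$$

Define the positive map

$$\Xi(Z):=\Lambda_+^{-1}\Lambda_-^{-1}(3Z+bZb).$$

On elements commuting with $b$, the map $\Lambda_+\Lambda_-$ is multiplication by $4(1-b^2)$. Thus $\Xi(1-b^2)=(3+b^2)/4\le1$.

Let $N=\Xi(\Gamma)\ge0$. The identity

$$3\Gamma+b\Gamma b=\Lambda_\mp(\Gamma)+(1\pm b)\Gamma(1\pm b)$$

shows that $\Lambda_\pm(N)\ge\Gamma$. Therefore

$$(1+N)(1\pm b)(1+N)=1\pm b+\Lambda_\pm(N)+N(1\pm b)N\ge1\pm b+\Gamma.$$

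Multiply on both sides by $M$. □

**Lemma 5.2.** *Let $\lambda$ be a probability vector with finite support $S$, and let $d_t$, $t\in S$, be mean distances on $X$. For every $U:S^k\to X$,*

$$\mathbb E\,\hat d(U)\ge\Big(1-\sqrt{8/k}\Big)\,\bar d(\mathbb EU).\tag{7}$$

**Proof.** We may suppose that $k>8$ and, after a translation, that $\mathbb EU=0$.

To $x\in X$ associate the hermitian normal functional on $M_2(\mathcal M)$ whose value at a self-adjoint matrix $z$ is $\operatorname{Re}x(z_{12})$. This is a real-linear isometry. We may therefore suppose that all the elements of $X$ involved are hermitian.

Write $d_t(x)=\sum_ip_{ti}\|x-a_{ti}\|$. Choose self-adjoint contractions $g_{ti}\in\mathcal M$ with $a_{ti}(g_{ti})=\|a_{ti}\|$, and put

$$\theta:=\frac1{\sqrt{2k}},\qquad h_t:=(1-\theta)\sum_ip_{ti}g_{ti},\qquad b:=\bar h,\qquad\Delta:=\hat h-b.$$

With $\Xi$ as in Lemma 5.1, define the random elements

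$$\Gamma:=\frac{\Delta^2}{4\theta},\qquad N:=\Xi(\Gamma),\qquad M:=(1+N)^{-1},\qquad Q:=1-M.$$

Note that $0\le Q\le N$.

*Step 1: the size of $N$.* Independence gives, for each $j$,

$$\mathbb E[\Delta^2\mid\tau_j]=\frac{(h_{\tau_j}-b)^2+(k-1)\big(\sum_t\lambda_th_t^2-b^2\big)}{k^2}\le\frac{(1-\theta)^2(1+4/k)-b^2}k.$$

As $\theta\ge2/k$, we have $(1-\theta)^2(1+4/k)\le1$. The map $\Xi$ is deterministic, linear and positive, so

$$\mathbb E[N\mid\tau_j]\le\frac{\Xi(1-b^2)}{4k\theta}\le\frac1{4k\theta}.\tag{8}$$

*Step 2: the modified subgradients.* For a self-adjoint contraction $g$, let

$$\Theta(g):=b+M\big((1-\theta)g-\hat h\big)M=(1-\theta)MgM+V,\qquad V:=b-M\hat hM.$$

Since $\pm\Delta-\theta\le\Gamma$, Lemma 5.1 gives $M(1-\theta\pm\hat h)M\le1\pm b$. Equivalently,

$$\pm V\le1-(1-\theta)M^2.\tag{9}$$

Thus $-1\le\Theta(g)\le1$. Moreover, for every $\tau$,

$$\frac1k\sum_j\sum_ip_{\tau_ji}\,\Theta(g_{\tau_ji})=b.\tag{10}$$

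*Step 3: the cost of the modification.* Let $a$ be hermitian, and let $g$ be a self-adjoint contraction with $a(g)=\|a\|$. Write the Jordan decomposition $a=a_+-a_-$ and put $|a|=a_++a_-$, so that $|a|(1)=\|a\|$. Then $a_+(1-g)=a_-(1+g)=0$.

The Cauchy–Schwarz inequality for the positive forms $(y,z)\mapsto a_\pm(y^*(1\mp g)z)$ now gives

$$a_\pm\big(M(1\mp g)M\big)=a_\pm\big(Q(1\mp g)Q\big)\le2a_\pm(Q^2).$$

Hence $a(MgM)\ge|a|(M^2-2Q^2)$. By (9), $a(V)\ge|a|\big((1-\theta)M^2-1\big)$. Since $M^2-Q^2=1-2Q$, we obtain

$$a(\Theta(g))\ge|a|\big(2(1-\theta)(1-2Q)-1\big)\ge|a|(1-2\theta-4N).\tag{11}$$

*Step 4: averaging.* As each $\Theta(g_{ti})$ is a contraction, (10) implies

$$\hat d(U)\ge\frac1k\sum_j\sum_ip_{\tau_ji}\,a_{\tau_ji}\big(\Theta(g_{\tau_ji})\big)-U(b).$$

The element $b$ is deterministic, so $\mathbb E[U(b)]=0$. Apply (11), condition the $j$-th summand on $\tau_j$, and use (8). This gives

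$$\mathbb E\,\hat d(U)\ge\Big(1-2\theta-\frac1{k\theta}\Big)\bar d(0)=\Big(1-\sqrt{8/k}\Big)\bar d(0).\qquad\square$$

To pass from finite to infinite systems, we use the decomposition $X^{**}=X\oplus_1X_s$ into normal and singular functionals [22, Theorem III.2.14]. It was applied to Chebyshev centres in [3].

**Lemma 5.3.** *Let $C\subset X$ be non-empty and convex, and let $d_t$, $t\in T$, be mean distances. Suppose that $\inf_C\max_{t\in S}(d_t-r_t)\le0$ for every finite $S$. Then some $a\in X$ satisfies*

$$d_t(a)+\operatorname{dist}(a,C)\le r_t\quad\forall t\in T.$$

**Proof.** Choose $(x_i)\subset C$ and $\mathcal U$ as in Lemma 3.1, using only sets $S$ that contain a fixed index. The net is then bounded. Write its weak$^*$ limit in $X^{**}$ as $a+z$, with $a\in X$ and $z\in X_s$. For every $p\in X$,

$$\|a-p\|+\|z\|=\|a+z-p\|\le\lim_{\mathcal U}\|x_i-p\|.$$

Therefore $d_t(a)+\|z\|\le r_t$. By separation, some real functional $\ell$ of norm at most one satisfies $\ell(x-a)\ge\operatorname{dist}(a,C)$ on $C$. Passing to the limit gives $\operatorname{dist}(a,C)\le\|z\|$. □

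Recall that $C$ is *proximinal* if every point of $X$ has a nearest point in $C$.

**Theorem 5.4.** *Let $X$ be the predual of a von Neumann algebra, let $C\subset X$ be convex, let $d_t$, $t\in T$, be mean distances, and let $k>8$. Suppose that every subsystem of at most $k$ of the inequalities $d_t(x)\le r_t$ has a solution in $C$. Then, for each $\varepsilon>0$, there is $x\in C$ such that*

$$d_t(x)\le\frac{r_t}{1-\sqrt{8/k}}+\varepsilon\quad\forall t\in T.$$

*If $C$ is proximinal, one can take $\varepsilon=0$.*

**Proof.** Put $c=(1-\sqrt{8/k})^{-1}$. Given a finitely supported probability vector $\lambda$, choose $U(\tau)\in C$ solving the inequalities indexed by $\tau_1,\dots,\tau_k$. Then $\mathbb EU\in C$, and (7) gives $\bar d(\mathbb EU)\le c\bar r$.

By (3), $\inf_C\max_{t\in S}(d_t-cr_t)\le0$ for every finite $S$. Apply Lemma 5.3 with right-hand sides $cr_t$, and choose $x\in C$ with $\|x-a\|\le\operatorname{dist}(a,C)+\varepsilon$. Each $d_t$ is $1$-Lipschitz, so $x$ has the required property. □

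**Corollary 5.5.** *Let the constraints of $(P)$ be $d_t(x)\le r_t$, with mean distances $d_t$ and $\inf_tr_t>0$. Suppose that $\inf(P)\in\mathbb R$, and that some $x_0\in C\cap\operatorname{dom}f$ and $\sigma>0$ satisfy $d_t(x_0)\le(1-\sigma)r_t$ for all $t$. Then $\inf(P)=\sup(D)$ and, for $k>8$,*

$$\inf(P)-\sup(D_k)\le\frac{\sqrt8}{\sigma(\sqrt k-\sqrt8)}\,\big(f(x_0)-\inf(P)\big).$$

**Proof.** Apply Proposition 1.1 with $f_t=d_t/r_t-1$ and $S_0=\emptyset$. Theorem 5.4 allows the choice $\eta=(1-\sqrt{8/k})^{-1}-1$. Letting $k\to\infty$ gives the equality. □

For a non-empty bounded set $A$, let $\operatorname{rad}_C(A):=\inf_{x\in C}\sup_{a\in A}\|x-a\|$. Taking equal radii in Theorem 5.4 gives the following estimate.

**Corollary 5.6.** *For every non-empty convex $C\subset X$, every non-empty bounded $A\subset X$ and every $k\in\mathbb N$,*

$$\sup_{S\subset A,\ 1\le|S|\le k}\operatorname{rad}_C(S)\ge\Big(1-\sqrt{8/k}\Big)\operatorname{rad}_C(A).$$

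**Remark 5.7.** By Remark 4.5, the constant $8$ in Theorem 5.4 and Corollary 5.6 cannot be replaced by any number smaller than $1/3$.

Compactness alone gives no such estimate. In $\ell_\infty^n$, with $n\ge2k$, consider the unit balls centred at twice the coordinate vectors. Any $k$ of them meet in the hyperplane $\sum_ix_i=0$. For all of them to meet in this hyperplane, their common radius must be at least $2$.

## 6. Minsup duality under proximinality

We finally return to primal attainment, the subject of [14]. Let $X$ and the class $\mathcal N$ be given in one of two ways:

(a) $X=L^1(\mu;H)$, and $\mathcal N$ consists of the $g\in\mathcal I$ with $g_\infty=c\|\cdot\|$ for some $c>0$.

(b) $X$ is the predual of a von Neumann algebra, and $\mathcal N$ consists of the functions $cd-r$, where $c>0$, $r\in\mathbb R$ and $d$ is a mean distance.

In both cases a member of $\mathcal N$ is coercive, bounded below and $c$-Lipschitz. The next theorem requires neither a Slater condition nor uniform bounds on the data.

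**Theorem 6.1.** *In case (a) or (b), the following statements are equivalent for a non-empty convex set $C\subset X$:*

(i) *$C$ is proximinal.*

(ii) *Every feasible program $(P)$ over $C$ with $f,f_t\in\mathcal N$ satisfies $\min(P)=\sup(D)\in\mathbb R$.*

**Proof.** (i) $\Rightarrow$ (ii). The value $\alpha:=\sup(D)$ is finite, because $(P)$ is feasible and $f$ is bounded below. Adjoin a new index $0$ and put $f_0:=f-\alpha$.

Every finitely supported probability vector $\lambda$ on $T\cup\{0\}$ satisfies $\inf_C\sum_t\lambda_tf_t\le0$. This follows from the definition of $\alpha$ if $\lambda_0>0$, and from feasibility otherwise. By (3), every finite subsystem of the enlarged system is solvable in $C$ with arbitrarily small error. It is then also solvable with arbitrarily small error in the bounded convex set $C'=C\cap[f\le\alpha+1]$.

Let $c_t$ be the constant associated with $f_t$. Apply Lemma 3.1 to $C'$ in case (a), and Lemma 5.3 in case (b). Since $\operatorname{dist}(\cdot,C)\le\operatorname{dist}(\cdot,C')$, we obtain $a\in X$ such that

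$$f_t(a)+c_t\operatorname{dist}(a,C)\le0\quad\forall t\in T\cup\{0\}.$$

A nearest point $\bar x\in C$ to $a$ satisfies $f_t(\bar x)\le0$ for all these indices. Thus $\bar x$ is feasible and $f(\bar x)\le\sup(D)$. Weak duality gives (ii).

(ii) $\Rightarrow$ (i). Given $a\in X$, fix $y\in C$. Apply (ii) to the objective $\|x-a\|$ and the single constraint $\|x-a\|\le\|y-a\|$. □

**Remark 6.2.** In $L^1$, the classical substitute for weak compactness is boundedness together with closedness in measure [8]. Theorem 6.1 also applies to sets that are not closed in measure, such as the set $C$ of probability densities on $[0,1]$. Indeed, every $x\in C$ satisfies

$$\|a-x\|\ge\|a_-\|+\big|\,\|a_+\|-1\big|,$$

with equality for any density lying entirely below or entirely above $a_+$. Such a density always exists, so $C$ is proximinal. It is not weakly locally compact, and the Lagrangians formed from $\mathcal N$ are bounded on it. The compactness hypotheses of [14, Theorems 3.3, 4.7 and 4.8] therefore fail for all these programs.
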